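\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\Cx{\mathbb{C}}
\newcommand\ii{\mathrm{i}}
\newcommand\Tf{T_{\mathrm{eff}}}
\newcommand\bU{\boldsymbol{U}}
\newcommand\bY{\boldsymbol{Y}}
\newcommand\bE{\boldsymbol{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\newcommand\Ghat{\widehat{G}}
\newcommand\uL{^{(L)}}
\newcommand\dw{\,d\bar\omega}
\newcommand\dbar{\bar\partial}
\newcommand\op[1]{\lVert #1\rVert_2}
\newcommand\fro[1]{\lVert #1\rVert_{\mathrm F}}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Minimax Rates for Learning Partially Observed Linear Systems\\ from Logarithmically Many Trajectories}
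\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the Markov parameters $G_0,\dots,G_L$ of a linear system with $m$ inputs and $p$ outputs from $N$ trajectories of length $T$ that start at rest. Rui and Dahleh bound the squared error for this problem by a quantity that is cubic in $L$, grows with the state dimension, and contains a truncation term. Once $N$ exceeds $m$ by a factor polylogarithmic in $L$ and $1/\delta$, we show that the minimax squared spectral norm error at confidence $1-\delta$ is, up to universal constants, the noise-to-input ratio times
\[
\frac1N\Big(m\sum_{k=0}^{L}\frac1{T+1-k}+\frac LT\big(p+\ln(1/\delta)\big)\Big).
\]
Least squares over all $T+1$ lags attains this rate. For $L=T$, order $\ln L$ trajectories are necessary and sufficient, where earlier guarantees needed polynomially many. For $L\le T/2$, just $m+4$ trajectories give a mean squared error of order $L/T$ with no truncation term, and no estimator achieves this with $m$ trajectories.
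\end{abstract}

\section{Introduction}
Data on a dynamical system often come as several short records, either from repeated experiments or from different units that obey the same model. Rui and Dahleh \cite{rui} study the second situation. They cluster the units and then pool the trajectories within each cluster. Their main theorem bounds the error of the pooled estimate, and they ask for lower bounds against which it can be judged. In this paper we find the optimal error for the pooled problem. It shows that the number of trajectories and their length are not interchangeable: a few additional trajectories can achieve what no increase in length can.

\subsection{Model}
We observe $N$ independent trajectories of one linear time-invariant system $(C,A,B,D)$,
\begin{equation}\label{eq:model}
x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w^{(1)}_{i,t},\qquad y_{i,t}=Cx_{i,t}+Du_{i,t}+w^{(2)}_{i,t},\qquad x_{i,0}=0,
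\end{equation}
with hidden states $x_{i,t}\in\R^n$, inputs $u_{i,t}\in\R^m$ and outputs $y_{i,t}\in\R^p$. The Markov parameters are $G_0=D$ and $G_k=CA^{k-1}B$ for $k\ge1$.

\paragraph{Problem Statement}
From the inputs and outputs up to time $T$, estimate $G\uL=[G_0\ \cdots\ G_L]$, where $1\le L\le T$.

\subsection{Overview of Contributions}
Let $\Tf=T-L+1$. The estimator of \cite{rui} regresses each output on a sliding window of $L+1$ inputs. For strictly stable systems, \cite[Theorem 4.1]{rui} guarantees spectral norm error of order $\varepsilon$, with probability $1-\delta$, when
\begin{equation}\label{eq:old}
N\Tf\gtrsim\frac{L}{\varepsilon^2\sigma_u^2}\Big(p+(m+n)L+\ln\frac{NT}\delta\Big)^2\Big(\op{CA^L}^2\op{\Gamma_\infty}+\sigma_w^2\op{\Gamma^O_\infty}\Big).
\end{equation}
Here $\sigma_u$ and $\sigma_w$ are the input and noise levels, and the Gramians are defined in Section \ref{sec:setup}. We analyze the estimator that fits all $T+1$ lags and keeps the first $L+1$. Our results are the following.
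\begin{itemize}
\item Theorem \ref{thm:main} removes the state dimension and the truncation term $\op{CA^L}^2\op{\Gamma_\infty}$ from \eqref{eq:old}. It replaces $L^3/\Tf$ by a harmonic sum of order at most $\min\{L/\Tf,\ln(2L)\}$. It applies whenever $N\gtrsim m\ln(2L)+\ln(1/\delta)$, for every $T$.
\item Theorem \ref{thm:few} shows that for $L\le T/2$ the truncation term already disappears at $N=m+4$.
\item Theorem \ref{thm:lower} gives a lower bound for all estimators that matches the sharper form of Theorem \ref{thm:main} in $N,T,L,m,p,\delta$ and the noise level. It also shows that no truncation-free bound can tend to zero with $T$ when $N\le m$.
\end{itemize}

\subsection{Related Work}
\subsubsection{Estimation from multiple trajectories}
The estimator we analyze is not new. Tu, Boczar, Packard and Recht \cite{tu17} use it for scalar systems with designed inputs. The harmonic sum appears there as a lower bound for amplitude-constrained experiment design. They attain it with a number of experiments proportional to $T$, and they handle process noise through an $\mathcal H_\infty$ norm.

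Zheng and Li \cite{zheng} analyze the same estimator with Gaussian inputs, and theirs is the work closest to ours. For $L=T$ they require $N\ge8mT$ and obtain a squared error of order $T^3\ln(T/\delta)/N$. They ask for a tighter analysis and for minimax lower bounds. In this case Theorem \ref{thm:main} requires $N$ of order $m\ln T$ and gives a squared error of order $(\ln T)/N$. Sun, Oymak and Fazel \cite{sun} use only the last output of each trajectory. Tu, Frostig and Soltanolkotabi \cite{tfs} study the trade-off between $N$ and $T$ for regression with a fixed number of observed covariates.

\subsubsection{Finite sample bounds for a single trajectory}
A nearly linear dependence on $L$ is already known for sliding-window least squares on one long trajectory \cite{oymak,dmr}, and we do not claim it as new. Those bounds either assume a finite impulse response or contain a term for the neglected lags. Prefiltering \cite{sbr} extends such guarantees to marginally stable systems, with system-dependent constants. Hankel-based methods \cite{sun,lee,dm} exploit a small system order, which we leave unrestricted.

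\subsubsection{Tools}
Our covariance identity is an instance of displacement structure in the sense of Kailath, Kung and Morf \cite{kkm}. Controlling random Toeplitz matrices through trigonometric polynomials follows Meckes \cite{meckes} and \cite{dmr}. That method costs a factor $\ln T$, and Gaussian Toeplitz matrices of bounded aspect ratio are in fact ill-conditioned \cite{ok}. To avoid this cost we use H\"ormander's $L^2$ method \cite{hormander}. Lemma \ref{lem:division} is a one-variable form of Skoda's division theorem \cite{skoda}, with a weight of the kind used by Treil and Wick \cite{tw} for the corona problem. Our contribution there is its application to the random power series of the inputs.

\section{Setup}\label{sec:setup}
\subsection{Notation}
We write $X'$, $X^*$ and $X^\dagger$ for the transpose, adjoint and pseudoinverse of a matrix, and $\op X$ and $\fro X$ for its spectral and Frobenius norms. The Euclidean norm is $|\cdot|$, and $d\bar\omega=d\omega/2\pi$ on $[0,2\pi]$. The letter $c$ denotes positive universal constants, subscripts such as $c_m$ indicate dependence, and $a\lesssim b$ means $a\le cb$. In a hypothesis, $a\gtrsim b$ means $a\ge cb$ for a sufficiently large $c$. Define
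\[
\Gamma_\infty=\sum_{t\ge0}A^t(\sigma_u^2BB'+\sigma_w^2I_n)(A^t)',\qquad
\Gamma^O_T=I_p+\sum_{t=0}^{T-1}CA^t(CA^t)',\qquad \nu=\sigma_w^2\op{\Gamma^O_T}.
\]
Thus $\nu$ is at most the noise term in \eqref{eq:old}. Our rates involve $\Lambda=\sum_{k=0}^L(T+1-k)^{-1}$, which satisfies
\begin{equation}\label{eq:Lambda}
\max\Big\{\frac{L+1}{T+1},\ \ln\frac{T+2}{\Tf}\Big\}\le\Lambda\le\min\Big\{\frac{L+1}{\Tf},\ 1+\ln(L+1)\Big\}.
\end{equation}

\subsection{Assumptions}\label{sec:assume}
\paragraph{Dynamics} Every trajectory starts at rest, as in \cite{rui}. We assume neither stability nor minimality, and $n$ is unknown. For unstable systems, $\nu$ may grow with $T$.

\paragraph{Distributional assumptions} These are as in \cite{rui}. All inputs and noise vectors are independent, and $u_{i,t}\sim\mathcal N(0,\sigma_u^2I_m)$. Each noise vector $w$ satisfies $\E e^{a'w}\le e^{\sigma_w^2|a|^2/2}$ for all $a$.

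\paragraph{Observations} We use $(u_{i,t},y_{i,t})$ for $0\le t\le T$. The data in \cite{rui} omit $y_{i,0}$. Appendix \ref{app:y0} shows that Theorem \ref{thm:main} still holds when this sample is imputed.

\subsection{System Trajectories}
Let $U_t=[u_{1,t}\ \cdots\ u_{N,t}]\in\R^{m\times N}$. Define $Y_t$ and $E_t$ in the same way from the outputs and from
\[
e_{i,t}=w^{(2)}_{i,t}+\sum_{j=1}^tCA^{j-1}w^{(1)}_{i,t-j}.
\]
Put $\bY=[Y_0\ \cdots\ Y_T]$ and $\bE=[E_0\ \cdots\ E_T]$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:Y}
\bY=G^{(T)}\bU+\bE,\qquad
\bU=\begin{bmatrix}U_0&U_1&\cdots&U_T\\&U_0&\cdots&U_{T-1}\\&&\ddots&\vdots\\&&&U_0\end{bmatrix},
\end{equation}
and $\bE$ is independent of $\bU$. If $N\ge m$, then $U_0$, and hence $\bU$, has full row rank almost surely. In the proofs we extend $(U_t)$ to all $t\ge0$ by independent copies.

\section{Algorithm}\label{sec:alg}
The estimator has two steps and no tuning parameters.
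\begin{enumerate}
\item Compute $\Ghat^{(T)}=\bY\bU^\dagger$.
\item Return the first $L+1$ blocks of $\Ghat^{(T)}$ as $\Ghat\uL$.
\end{enumerate}
For clustered data, these steps replace the refinement step of \cite[Algorithm 1]{rui}.

\section{Results}
\subsection{Estimation with Multiple Trajectories}
\begin{theorem}\label{thm:main}
Let $1\le L\le T$ and $\delta\in(0,1/e)$, and suppose that
\begin{equation}\label{eq:burn}
N\gtrsim m(1+\Lambda)+\ln(L/\delta).
\end{equation}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\op{\Ghat\uL-G\uL}^2\lesssim\frac{\nu\Lambda}{\sigma_u^2N}\big(m+p+\ln(1/\delta)\big).
\end{equation}
If in addition $L\le T/2$ or $N\gtrsim m\ln^4(2L)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\op{\Ghat\uL-G\uL}^2\lesssim\varepsilon_*^2\coloneqq\frac{\nu}{\sigma_u^2N}\Big(m\Lambda+\frac LT\big(p+\ln(1/\delta)\big)\Big).
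\end{equation}
\end{theorem}

In mean square, the number of trajectories need not grow with $L$ or $T$ at all.

\begin{theorem}\label{thm:few}
If $1\le L\le T/2$ and $N\ge m+4$, then
\[
\E\fro{\Ghat\uL-G\uL}^2\le c_m\,\frac{\nu\,pmL}{\sigma_u^2NT}.
\]
If $N\gtrsim m$, then $c_m$ can be replaced by a universal constant.
\end{theorem}

For $\nu>0$, let $\mathcal M(\nu)$ be the class of strictly stable models of any order, with noise as in Section \ref{sec:assume}, such that $\sigma_w^2\op{\Gamma_\infty^O}\le\nu$.

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $1\le L\le T$, and let $\widetilde G$ be any estimator of $G\uL$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1/36]$, some model in $\mathcal M(\nu)$ has $\P\big[\op{\widetilde G-G\uL}^2\ge c\,\varepsilon_*^2\big]\ge\delta$.
\item[(b)] If $N\le m$, some model in $\mathcal M(\nu)$ has $\P\big[\op{\widetilde G-G\uL}^2\ge c\,\nu/(\sigma_u^2N)\big]\ge1/4$, however large $T$ is.
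\end{enumerate}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:few} are proved in Section \ref{sec:proof}, and Theorem \ref{thm:lower} in Appendix \ref{app:lower}.

\subsection{End-to-end Guarantees}
\begin{proposition}\label{prop:e2e}
Suppose each of $K$ models in $\mathcal M(\nu)$ generates $N$ trajectories. Suppose some clustering procedure recovers the true partition with probability at least $1-\delta$, where $\delta\in(0,1/e)$. If
\[
N\gtrsim m(1+\Lambda)+\ln\frac{KL}\delta+\frac{\nu\Lambda}{\varepsilon^2\sigma_u^2}\Big(m+p+\ln\frac K\delta\Big),
\]
then with probability at least $1-2\delta$ the estimator of Section \ref{sec:alg}, applied to each cluster, recovers all $K$ matrices $G\uL$ to spectral norm error $\varepsilon$, up to relabeling.
\end{proposition}
\begin{proof}
Apply \eqref{eq:main} with $\delta/K$ to each true cluster. When the partition is correct, the computed estimates coincide with these. A union bound completes the proof.
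\end{proof}

The Ho--Kalman step in \cite{rui} uses $L=2n+1$. At the shortest admissible length $T=L$, with the other quantities fixed, the number of trajectories per cluster falls from order $n^5$ in \eqref{eq:old} to order $\ln n$.

\subsection{Interpretation of Results}
\paragraph{Comparison of sample complexities}
Under \eqref{eq:burn}, the bounds \eqref{eq:Lambda} and \eqref{eq:main} give error $\varepsilon$ as soon as
\[
N\Tf\gtrsim\frac{L}{\varepsilon^2\sigma_u^2}\big(m+p+\ln(1/\delta)\big)\,\sigma_w^2\op{\Gamma^O_T},
\]
which is weaker than \eqref{eq:old}. Condition \eqref{eq:burn} is an additional hypothesis in general. For $\Tf\le L$ it follows from the hypothesis of \cite[Proposition 5.1]{rui}, on which \eqref{eq:old} rests. Some condition of this kind is unavoidable by Theorem \ref{thm:lower}(b).

\paragraph{Trade-offs between $N$ and $T$}
For $T\ge2L$, the error $\varepsilon_*$ depends on the sample sizes only through $NT$, up to constants. Shortening the trajectories from $2L$ to $L$ costs at most a factor of order $\ln L$ in $\varepsilon_*^2$. For instance, take $m=p=1$, $T=L$, a fixed $\delta\le1/36$, and $\varepsilon^2\le\nu/\sigma_u^2$. The optimal number of trajectories is then of order $\nu\ln(2L)/(\sigma_u^2\varepsilon^2)$. No sharper analysis of the sliding-window estimator could show this, because for $T=L$ it has only $N$ equations for $m(L+1)$ unknowns per output.

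\paragraph{Limitations}
We do not settle the cases $m<N<m+4$. For $L>T/2$ and $N$ between \eqref{eq:burn} and $m\ln^4(2L)$, our upper and lower bounds differ by a factor $\Lambda$ in the term $p+\ln(1/\delta)$. The lower bounds use systems whose order grows with $L$ or $T$, so they do not exclude better rates for systems known to have small order.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:few}}\label{sec:proof}
By rescaling the inputs we assume $\sigma_u=1$, here and in the appendix. Let $R=\bU\bU'$, and let $[\,\cdot\,]_L$ denote the leading principal submatrix of size $m(L+1)$. Define
\[
P=[R^{-1}]_L,\qquad \cD=\operatorname{diag}(T+1-k)_{k=0}^L\otimes I_m,\qquad \mu_L=\op{\cD^{1/2}P\cD^{1/2}}.
\]
With $\phi_\omega=(e^{\ii t\omega})_{t=0}^T$, also define
\[
V_L(\omega)=\big[R^{-1}\bU(\phi_\omega\phi_\omega^*\otimes I_N)\bU'R^{-1}\big]_L\succeq0 .
\]
This is the error covariance produced by noise at the single frequency $\omega$.

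By \eqref{eq:Y}, the error $\Delta=\Ghat\uL-G\uL$ consists of the first $L+1$ blocks of $\bE\bU'R^{-1}$. Condition on the inputs, and fix a unit vector $a\in\R^p$ and a vector $b\in\R^{m(L+1)}$. Then $a'\Delta b=\sum_{i,t}v_{i,t}\,a'e_{i,t}$, where $v=\bU'R^{-1}\binom b0$. Set $v_{i,t}=0$ outside $0\le t\le T$, and collect the coefficient of each noise vector. This shows that $a'\Delta b$ is subgaussian with variance proxy at most
\[
\sigma_w^2\sum_i\sum_{t\in\mathbb Z}\Big(v_{i,t}^2+\Big|\sum_{j=0}^{T-1}v_{i,t+j+1}\,a'CA^j\Big|^2\Big)=b'V_ab,
\]
where, by Parseval's identity,
\[
V_a=\int f_a(\omega)V_L(\omega)\dw,\qquad f_a(\omega)=\sigma_w^2\Big(1+\Big|\sum_{j=0}^{T-1}e^{\ii j\omega}a'CA^j\Big|^2\Big),\qquad \int f_a\dw=\sigma_w^2\,a'\Gamma^O_Ta\le\nu .
\]
The matrix $V_a$ is real because $f_a$ is even. By \cite[Theorem 2.1]{hkz}, a random vector $\xi$ with $\E e^{b'\xi}\le e^{b'Vb/2}$ for all $b$ satisfies $|\xi|^2\le2\Tr V+3t\op V$ with probability at least $1-e^{-t}$. Apply this to $\Delta'a$ for each $a$ in a $1/2$-net of the sphere with at most $5^p$ points. With conditional probability at least $1-\delta$,
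\begin{equation}\label{eq:master}
\op\Delta^2\lesssim\nu\Big(\sup_\omega\Tr V_L(\omega)+\big(p+\ln(1/\delta)\big)\sup_\omega\op{V_L(\omega)}\Big).
\end{equation}
A variance is at most its proxy, so summing over an orthonormal basis of $\R^p$ also gives
\begin{equation}\label{eq:masterF}
\E\fro\Delta^2\le p\,\nu\sup_\omega\E\Tr V_L(\omega).
\end{equation}

\paragraph{Effect of noise}
The first proposition is deterministic. It shows that no frequency is amplified much more than the others, which is why only the total noise power $\nu$ enters our bounds.
\begin{proposition}\label{prop:noise}
If $\bU$ has full row rank, then for every $\omega$,
\[
\Tr V_L(\omega)=\Tr\big([\phi_\omega\phi_\omega^*\otimes I_m]_LP\big)\le m\Lambda\mu_L,\qquad \op{V_L(\omega)}\lesssim\Lambda\mu_L .
\]
\end{proposition}

\paragraph{Conditioning of the input covariance matrix}
Since $[\E R]_L=N\cD$, the best one can expect is $\mu_L\lesssim1/N$. The next two propositions establish this, the second with no dependence on $T$ in its hypothesis. Throughout, $\delta\in(0,1/e)$.
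\begin{proposition}\label{prop:cond}
If $N\gtrsim m(1+\Lambda)+\ln(T/\delta)$, then $\mu_L\lesssim1/N$ with probability at least $1-\delta$.
\end{proposition}
\begin{proposition}\label{prop:corona}
Let $L\le T/2$.
\begin{enumerate}
\item[(a)] If $N\gtrsim m+\ln(L/\delta)$, then $\mu_L\lesssim1/N$ with probability at least $1-\delta$.
\item[(b)] If $N\ge m+4$, then $\op{\E P}\le c_m/(NT)$. The constant is universal if $N\gtrsim m$.
\end{enumerate}
\end{proposition}

\paragraph{Effect of the last lags}
With slightly more trajectories, the factor $\Lambda$ can be removed from the spectral norm.
\begin{proposition}\label{prop:sharp}
If $N\gtrsim m\ln^4(2T)+\ln(1/\delta)$, then $\sup_\omega\op{V_T(\omega)}\lesssim1/N$ with probability at least $1-\delta$.
\end{proposition}

We now combine these results, using $\delta/3$ in each. Under \eqref{eq:burn} we have $\mu_L\lesssim1/N$, by Proposition \ref{prop:corona}(a) if $L\le T/2$ and by Proposition \ref{prop:cond} otherwise. Proposition \ref{prop:noise} and \eqref{eq:master} then give \eqref{eq:main}. If $L\le T/2$, then $\Lambda\le4L/T$, so \eqref{eq:sharp} follows. If $L>T/2$, then \eqref{eq:sharp} follows by using Proposition \ref{prop:sharp} for the last term of \eqref{eq:master}, since $V_L=[V_T]_L$. This proves Theorem \ref{thm:main}.

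The trace identity gives $\E\Tr V_L(\omega)\le m(L+1)\op{\E P}$. Together with \eqref{eq:masterF} and Proposition \ref{prop:corona}(b), this proves Theorem \ref{thm:few}. The four propositions are proved in Appendices \ref{app:noise}--\ref{app:sharp}.

\appendix
\section{Appendix}
We use Anderson's inequality \cite{anderson} in the following form: translating a symmetric convex set cannot increase its probability under a centered Gaussian law.

\subsection{Bounding \texorpdfstring{$V_L(\omega)$}{V}}\label{app:noise}
\begin{proof}[Proof of Proposition \ref{prop:noise}]
Let $\lambda=e^{\ii\omega}$ and $V=V_L(\omega)$. Write $\phi_\omega\phi_\omega^*=F+F^*$, where $F$ is lower triangular Toeplitz with diagonal $1/2$ and $F_{ts}=\lambda^{t-s}$ for $t>s$. Scalar causal convolutions commute with all causal convolutions, so
\begin{equation}\label{eq:commute}
(F\otimes I_N)\bU'=\bU'(F\otimes I_m).
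\end{equation}
Hence $R^{-1}\bU(F\otimes I_N)\bU'R^{-1}=(F\otimes I_m)R^{-1}$. Add the adjoint and take leading blocks. Since $F$ is lower triangular, we obtain
\[
V=F_LP+PF_L^*,\qquad F_L=[F\otimes I_m]_L .
\]
Taking traces gives the stated identity. The trace bound follows from $P\preceq\mu_L\cD^{-1}$, because $\phi_\omega\phi_\omega^*$ is positive semidefinite with unit diagonal.

Let $S$ be the block down-shift on $\Cx^{m(L+1)}$. Then $(I-\lambda S)F_L=(I+\lambda S)/2$, so
\[
Q\coloneqq(I-\lambda S)V(I-\lambda S)^*=P-SPS' .
\]
Thus $Q\succeq0$ and $P=\sum_{j\ge0}S^jQ(S^j)'$. For $h\ge1$ we have $I-\lambda^hS^h=\sum_{j<h}\lambda^jS^j(I-\lambda S)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:incr0}
(I-\lambda^hS^h)V(I-\lambda^hS^h)^*\preceq h\sum_{j<h}S^jQ(S^j)'\preceq hP .
\end{equation}
Take any $x=V^{1/2}\eta$ with $|\eta|=1$, with blocks $x_0,\dots,x_L$. Define $\tilde x_{T+1-k}=\lambda^{-k}x_k$, and $\tilde x_r=0$ for $r>T+1$. Conjugating \eqref{eq:incr0} by $\cD^{1/2}$ yields
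\begin{equation}\label{eq:incr}
\sum_{r\ge\Tf}r\,|\tilde x_r-\tilde x_{r+h}|^2\le h\mu_L\qquad\text{for all }h\ge1 .
\end{equation}
It remains to deduce $|x|^2\lesssim\Lambda\mu_L$. If $L+1\le\Tf$, take $h=L+1$ to get $|x|^2\le(L+1)\mu_L/\Tf\le2\Lambda\mu_L$.

Otherwise $\Lambda\ge\ln2$ by \eqref{eq:Lambda}. For $q\ge\Tf$ let $a(q)^2=\sum_{q\le r<2q}|\tilde x_r|^2$. The translates of $[q,2q)$ by $h=q$ and $h=2q$ partition $[2q,4q)$, so one of them carries at most half of $a(2q)^2$. Using \eqref{eq:incr} with that $h$,
\[
a(q)\le\sqrt{2\mu_L}+a(2q)/\sqrt2 .
\]
Since $a(q)=0$ for $q>T+1$, this gives $a(q)^2\le24\mu_L$. Summing over $q=2^j\Tf$ and using \eqref{eq:Lambda},
\[
|x|^2\le24\mu_L\Big(1+\log_2\frac{T+1}{\Tf}\Big)\lesssim\Lambda\mu_L .\qedhere
\]
\end{proof}

\subsection{Bounding \texorpdfstring{$P$}{P} for all \texorpdfstring{$L$}{L}}
\begin{proof}[Proof of Proposition \ref{prop:cond}]
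The matrix $P^{-1}$ is a Schur complement of $R$. It therefore suffices to show that, simultaneously for all real $g=(g_0,\dots,g_T)$,
\begin{equation}\label{eq:goal}
|\bU'g|^2\ge cN\sum_{k=0}^L(T+1-k)|g_k|^2 .
\end{equation}

\emph{Dyadic decomposition.}
Set $\gamma_{T+1-k}=g_k$, and $\gamma_r=0$ for $r>T+1$. The block of $\bU'g$ at time $T+1-\tau$ is $\sum_{s\ge0}U_s'\gamma_{\tau+s}$. Let $J=\lfloor\log_2(T+1)\rfloor$ and $j_0=\lfloor\log_2\Tf\rfloor$. For $0\le i\le J$ and $h\ge1$ define
\[
\gamma^i(\omega)=\sum_{2^i\le r<2^{i+1}}\gamma_re^{\ii r\omega},\qquad Z_h(\omega)=\sum_{0\le s<h}U_se^{\ii s\omega},\qquad h_i=\lceil2^{i-1}\rceil .
\]
Group the levels as $\mathcal I_j=\{j\}$ for $0\le j<j_0$ and $\mathcal I_{j_0}=\{j_0,\dots,J\}$. With norms and inner products in $L^2(d\bar\omega)$, put
\[
y^j=\sum_{i\in\mathcal I_j}Z_{2^{i+1}}^*\gamma^i,\qquad v^j=\sum_{i\in\mathcal I_j}Z_{h_i}^*\gamma^i,\qquad\beta_j^2=\sum_{i\in\mathcal I_j}2^i\|\gamma^i\|^2 .
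\]
The Fourier coefficients of $y=\sum_jy^j$ at indices $\tau\ge1$ are exactly the blocks of $\bU'g$, followed by zeros. The function $v^l$ has only indices greater than $2^{l-1}$, and these are positive. For $j<j_0$, the function $y^j$ has only indices less than $2^{j+1}$. Hence
\begin{equation}\label{eq:orth}
\langle y^j,v^l\rangle=0\quad\text{for }j\le l-2 .
\end{equation}

\emph{Concentration.}
Fix $j$ and $l$. The functions $y^j$ and $v^l$ involve $Z_h$ for at most $2(J-j_0+1)\lesssim1+\Lambda$ distinct powers of two $h$. Let $\Psi$ have the corresponding rows $h^{-1/2}\mathbf 1_{[0,h)}$. Then $\Psi\Psi'$ is a principal submatrix of $(2^{-|i-i'|/2})_{i,i'}$, so $\op\Psi^2\le6$. In the notation of Lemma \ref{lem:unif} below, $y^j=X^*a$ and $v^l=X^*b$ for functions $a,b$ with $\|a\|^2\le2\beta_j^2$ and $\|b\|^2\le2\beta_l^2$.

Apply the lemma with a union bound over the at most $(J+1)^2$ pairs $(j,l)$. With probability at least $1-\delta$, each $XX^*$ is within $N/40$ of its mean at every $\omega$. This event does not depend on $g$. Moreover $\E Z_hZ_{h'}^*=N\min(h,h')I_m$, and distinct $\gamma^i$ are orthogonal. On this event, therefore,
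\begin{equation}\label{eq:pair}
\Big|\langle y^j,v^l\rangle-\mathbf 1_{j=l}\,N\sum_{i\in\mathcal I_l}h_i\|\gamma^i\|^2\Big|\le\frac N{20}\beta_j\beta_l,\qquad\|v^l\|\lesssim\sqrt N\beta_l .
\end{equation}

\emph{A test function.}
Let $v=\sum_{l\le j_0}2^{l-j_0}v^l$ and $\alpha_l=2^{(l-j_0)/2}\beta_l$. By \eqref{eq:orth}, \eqref{eq:pair} and $\sum_{d\ge-1}2^{-d/2}\le5$,
\[
|\langle y,v\rangle|\ge\frac N2|\alpha|^2-\frac N{20}\sum_{j\ge l-1}2^{(l-j)/2}\alpha_j\alpha_l\ge\frac N4|\alpha|^2,
\qquad
\|v\|\lesssim\sqrt N\sum_l2^{(l-j_0)/2}\alpha_l\lesssim\sqrt N|\alpha| .
\]
Since $v$ has only positive Fourier indices, $|\langle y,v\rangle|\le|\bU'g|\,\|v\|$. Thus $|\bU'g|^2\ge cN|\alpha|^2$. Finally, $|\alpha|^2\ge\beta_{j_0}^2\ge\frac12\sum_{r\ge\Tf}r|\gamma_r|^2$, which gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\Psi\in\R^{d\times4T}$ with $\op\Psi\le3$. Let $X(\omega)\in\Cx^{md\times N}$ have block rows $\sum_{s=0}^{4T-1}\Psi_{js}e^{\ii s\omega}U_s$ for $j=1,\dots,d$. For $\delta\in(0,1/e)$ and $q=md+\ln(T/\delta)$, with probability at least $1-\delta$,
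\[
\sup_\omega\op{X(\omega)X(\omega)^*-N\,\Psi\Psi'\otimes I_m}\lesssim\sqrt{Nq}+q .
\]
\end{lemma}
\begin{proof}
Fix $\omega$ and a unit vector $b\in\Cx^{md}$. Then $|X^*b|^2$ is a sum of $N$ independent variables of bounded subexponential norm, and its mean is $Nb^*(\Psi\Psi'\otimes I_m)b$. Apply Bernstein's inequality \cite[Theorem 2.8.1]{vershynin}, with a union bound over a $1/4$-net of at most $9^{2md}$ vectors and over $\lceil8\pi T\rceil$ equally spaced frequencies. This proves the bound on the grid.

The deviation is a matrix trigonometric polynomial of degree less than $4T$, so the norm of its derivative is at most $4T$ times its supremum. Every $\omega$ is within $1/(8T)$ of the grid. Hence the supremum is at most twice the maximum on the grid.
\end{proof}

\subsection{Bounding \texorpdfstring{$P$}{P} with few trajectories}
Let $U(z)=\sum_{t\ge0}U_tz^t$, which converges almost surely for $|z|<1$. We work on the disc $\Omega=\{|z|<\rho\}$ with $\rho^2=1-1/(T+2)$. We write $dA$ for area measure and $\partial,\dbar$ for the Wirtinger derivatives. Set
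\[
s=s(z)=\frac{1-|z|^2}{1-\rho^2}\in[1,T+2],\qquad\Sigma(z)=\frac{1-|z|^2}{N}U(z)U(z)^* .
\]
For $N\ge m+4$, Lemma \ref{lem:weight}(a) below shows that almost surely $U$ has full row rank on $\overline\Omega$. We may then define
\[
\Pi=I_N-U^\dagger U,\qquad\cB=U^\dagger(\partial U)\Pi .
\]
Let $Z\ge0$ be the Green potential solving $\partial\dbar Z=-\op\cB^2$ in $\Omega$ with $Z=0$ on the boundary. The right side is Lipschitz, so $Z$ is $C^2$ in $\Omega$ and continuous on $\overline\Omega$. Finally, let $W=\op{\Sigma^{-1}}\,e^{5Z/4}$.

\begin{proof}[Proof of Proposition \ref{prop:corona}]
For $b=(b_0,\dots,b_L)$, the number $b^*Pb$ is the minimum of $|x|^2$ over complex $x$ with $\bU x=\binom b0$. Let $f(z)=\sum_{k\le L}b_kz^{T-k}$, and let $v(z)=\sum_jv_jz^j$ be the solution of $Uv=f$ given by Lemma \ref{lem:division} below. Set $x_t=v_{T-t}$ for $0\le t\le T$. The coefficient of $z^{T-k}$ in $Uv$ is $\sum_{t\ge k}U_{t-k}x_t$, so $x$ is feasible. Since $\rho^{2(T+1)}\ge1/e$,
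\[
\int_\Omega|v|^2dA=\pi\sum_j\frac{\rho^{2j+2}}{j+1}|v_j|^2\ge\frac{|x|^2}{T+1}.
\]
Lemma \ref{lem:division} therefore gives $b^*Pb\le\frac5N\int_\Omega|f|^2sW\,dA$. In the coordinates $s$ and $\omega=\arg z$, this implies
\begin{equation}\label{eq:key}
b^*Pb\lesssim\frac1{NT}\int_1^{T+2}\!\!\int|f|^2\,s\,W\dw\,ds .
\end{equation}
As $1\le L\le T/2$, we have $|z|^{2(T-L)}\le(1-\frac s{T+2})^{T/2}\le e^{-s/4}$. Hence
\begin{equation}\label{eq:f}
\int|f|^2\dw\le e^{-s/4}|b|^2,\qquad|f|^2\le(L+1)e^{-s/4}|b|^2 .
\end{equation}

For (b), take expectations in \eqref{eq:key} and use the first bound in \eqref{eq:f}. If $N\gtrsim m$, Lemma \ref{lem:weight}(b) gives $\E W\le h(s)+1$, and $\int_1^\infty se^{-s/4}(h(s)+1)\,ds$ is a universal constant. For the finitely many remaining $N\ge m+4$, use Lemma \ref{lem:weight}(a).

For (a), use $W\le h(s)+(W-h(s))_+$ in \eqref{eq:key}, and apply the two bounds in \eqref{eq:f} to the two terms. This gives
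\[
NT\op P\lesssim1+(L+1)\int_1^{T+2}\!\!\int se^{-s/4}(W-h(s))_+\dw\,ds .
\]
The last term has mean at most $cLe^{-N/64}\le\delta$. By Markov's inequality it is at most $1$ with probability at least $1-\delta$. In that case $\mu_L\le(T+1)\op P\lesssim1/N$.
\end{proof}

\begin{lemma}[Division, after H\"ormander and Skoda]\label{lem:division}
Suppose $U$ has full row rank on $\overline\Omega$. For every $\Cx^m$-valued polynomial $f$ there is a holomorphic $v:\Omega\to\Cx^N$ with $Uv=f$ and
\[
\int_\Omega|v|^2dA\le5\int_\Omega f^*(UU^*)^{-1}f\,e^{5Z/4}\,dA .
\]
\end{lemma}
\begin{proof}
Let $\varphi=-5Z/4$, so that $\partial\dbar\varphi=\frac54\op\cB^2$. Norms and inner products are in $L^2(\Omega,e^{-\varphi}dA)$. The formal adjoint of $\dbar$ is $-\partial_\varphi$, where $\partial_\varphi\xi=\partial\xi-(\partial\varphi)\xi$.

Let $v^0=U^\dagger f$. Differentiating $U^\dagger=U^*(UU^*)^{-1}$ gives $\dbar U^\dagger=\Pi(\partial U)^*(UU^*)^{-1}=\cB^*U^\dagger$. Thus $\dbar v^0=\cB^*v^0$.

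Let $\xi$ be a compactly supported $C^2$ function with $U\xi=0$. Integration by parts gives
\[
\|\partial_\varphi\xi\|^2=\|\dbar\xi\|^2+\langle(\partial\dbar\varphi)\xi,\xi\rangle\ge\tfrac54\|\cB\xi\|^2 .
\]
Differentiating $U\xi=0$ gives $(I-\Pi)\partial_\varphi\xi=-\cB\xi$. Hence $\|\Pi\partial_\varphi\xi\|^2\ge\frac14\|\cB\xi\|^2$, and
\[
|\langle\dbar v^0,\xi\rangle|=|\langle v^0,\cB\xi\rangle|\le2\|v^0\|\,\|\Pi\partial_\varphi\xi\| .
\]
By the Riesz representation theorem there is a function $v^1=\Pi v^1$ with $\|v^1\|\le2\|v^0\|$ and $\langle v^1,\partial_\varphi\xi\rangle=\langle\dbar v^0,\xi\rangle$ for all such $\xi$.

Put $v=v^0+v^1$. Then $Uv=f$ and $\langle v,\partial_\varphi\xi\rangle=0$. Taking $\xi=e^\varphi\Pi\psi$ for smooth compactly supported $\psi$ shows that $\Pi\dbar v=0$ as a distribution. Also $U\dbar v=\dbar f=0$. So $\dbar v=0$, and $v$ is holomorphic by Weyl's lemma. Finally, $v^0$ and $v^1$ are pointwise orthogonal and $e^{-\varphi}\ge1$, so $\int_\Omega|v|^2dA\le\|v\|^2\le5\|v^0\|^2$.
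\end{proof}

\begin{lemma}\label{lem:weight}
The following bounds hold uniformly in $T$ and $z\in\Omega$.
\begin{enumerate}
\item[(a)] If $N\ge m+4$, then almost surely $U$ has full row rank on $\overline\Omega$, and $\E W(z)\le c_{m,N}\,s^{2m}$.
\item[(b)] If $N\gtrsim m$, then $\E(W(z)-h(s))_+\le e^{-N/64}$, where $h(s)=c_1se^{2c_1\sqrt s}$ and $c_1$ is universal.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Preliminaries.}
The entries of $\widetilde U=\sqrt{1-|z|^2}\,U(z)$ are i.i.d.\ centered complex Gaussians with second moment one. They need not be circular. After multiplication by a deterministic scalar of modulus one, each has independent real and imaginary parts, and the real part has variance at least $1/2$.

The entries of $\partial U(z)$ are i.i.d.\ with second moment at most $2(1-|z|^2)^{-3}$. Put $H=(1-|z|^2)^3\op{\partial U}^2/N$, and write $\|\cdot\|_{L^q}$ for moments over the inputs. The Gaussian norm bound \cite[Corollary 7.3.3]{vershynin}, applied to real and imaginary parts, gives
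\begin{equation}\label{eq:pos}
\big\|\op\Sigma\big\|_{L^q}+\|H\|_{L^q}\lesssim1+q/N\qquad(q\ge1).
\end{equation}

Suppose $U$ has full row rank on $\overline\Omega$. From $\partial\ln\det UU^*=\Tr((\partial U)U^\dagger)$ and the formula for $\dbar U^\dagger$, we get $\partial\dbar\ln\det UU^*=\fro\cB^2$. So $Z+\ln\det UU^*$ is subharmonic. Let $\pi_z$ be harmonic measure on the boundary of $\Omega$. The maximum principle and Jensen's inequality give
\begin{equation}\label{eq:det}
e^{Z(z)}\le\frac{s^m}{\det\Sigma(z)}\int\op{\Sigma(\zeta)}^m\,d\pi_z(\zeta).
\end{equation}

\emph{Proof of (a).}
Let $d$ be the distance from one row of $\widetilde U$ to the complex span of some of the other rows. Condition on the other rows. The projection $Q$ onto the orthogonal complement of that span has rank at least $5$. Since $\operatorname{Re}Q=(Q+\overline Q)/2\succeq Q/2$, the matrix $\operatorname{Re}Q$ has five eigenvalues that are at least $1/2$. Conditioning also on the imaginary part of the rotated row, Anderson's inequality gives
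\[
\P[d\le t\mid\text{other rows}]\le\P[\chi_5^2\le4t^2]\le ct^5 .
\]
The trace of $(\widetilde U\widetilde U^*)^{-1}$ is the sum of the inverse squared distances from each row to all the others. Its determinant is the product of the inverse squared distances from each row to the earlier ones. It follows that $\P[\sigma_{\min}(U(z))\le t]\le c_mt^5$, and that $\op{\Sigma^{-1}}$ and $1/\det\Sigma$ have $L^{12/5}$ norms at most $c_{m,N}$.

Suppose $U$ is $\ell$-Lipschitz on $\overline\Omega$ and loses rank there. Then $\sigma_{\min}(U)\le\ell t$ at some point of a $t$-net of $\overline\Omega$ with $O(t^{-2})$ points. For fixed $\ell$ this has probability $O(t^3)$. Letting $t\to0$ and then $\ell\to\infty$ proves the rank claim. The bound on $\E W$ follows from \eqref{eq:pos}, \eqref{eq:det} and H\"older's inequality, because $(1+\frac54)\cdot\frac5{12}<1$.

\emph{Proof of (b).}
Let $t\in(0,1)$. For a unit vector $a\in\Cx^m$, the entries of $a^*\widetilde U$ are i.i.d.\ complex Gaussians with second moment one. Rotating as above and keeping real parts gives $\P[|a^*\widetilde U|\le2t\sqrt N]\le(ct)^N$. By \eqref{eq:pos} with $q=N$, also $\P[\op{\widetilde U}>\sqrt N/t]\le(ct^2)^N$. A union bound over a $t^2$-net of at most $(3/t^2)^{2m}$ unit vectors gives, for $N\ge8m$,
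\[
\P\big[\sigma_{\min}(\widetilde U)\le t\sqrt N\big]\le(ct)^{N/2},\qquad\text{and hence}\qquad\big\|\op{\Sigma^{-1}}\big\|_{L^{N/8}}\lesssim1 .
\]

Let $q=N/16$. We have $\op\cB^2\le(1-|z|^2)^{-2}\op{\Sigma^{-1}}H$, so the $L^q$ norm of $\op\cB^2$ is at most $c(1-|z|^2)^{-2}$. The Green potential of $(1-|z|^2)^{-2}$ is $\ln s$. Minkowski's inequality thus gives $\|Z(z)\|_{L^q}\lesssim\ln s\lesssim s^{1/4}$.

Let $\mathcal E$ be the event that $Z(z)>c_1\sqrt s$ or $\op{\Sigma(z)^{-1}}>c_1s$. For large $c_1$, Markov's inequality gives $\P[\mathcal E]\le(e\,s^{1/4})^{-q}$. Outside $\mathcal E$ we have $W\le h(s)$. By \eqref{eq:det} and $Z\ge0$, we always have
\[
W\le s^{2m}\op{\Sigma^{-1}}^{2m+1}\int\op\Sigma^{2m}d\pi_z ,
\]
so $\|W\|_{L^2}\le c^ms^{2m}$ once $N/8\ge8m+4$. By the Cauchy--Schwarz inequality, for $N\gtrsim m$,
\[
\E[W\mathbf 1_{\mathcal E}]\le c^ms^{2m}(e\,s^{1/4})^{-N/32}\le e^{-N/64}.\qedhere
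\]
\end{proof}

\subsection{Bounding \texorpdfstring{$\op{V_T(\omega)}$}{the norm of V} without a logarithm}\label{app:sharp}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Use the notation of Appendix \ref{app:noise} with $L=T$. By Proposition \ref{prop:cond} we may assume $\mu_T\lesssim1/N$. We must show $|x|\lesssim N^{-1/2}$ for every $\omega$ and every $x=V_T(\omega)^{1/2}\eta$ with $|\eta|=1$.

\emph{The last fitted value is bounded.}
Let $\Phi=\phi_\omega\otimes I_N$ and $\widetilde F=F\otimes I_N$, and let $M=I-\bU'R^{-1}\bU$ be the residual projection. By \eqref{eq:commute}, $M\widetilde FM=M\widetilde F$. Hence $M\Phi\Phi^*M=M\widetilde F+\widetilde F^*M$. The last column of $F$ is half the last basis vector, so the last diagonal block of this matrix equals that of $M$. Therefore the last block row of $M\Phi$ has norm at most $1$, and that of $(I-M)\Phi$ has norm at most $2$. Since $\bU'V_T(\omega)\bU=(I-M)\Phi\Phi^*(I-M)$, the last block of $\bU'x$ has norm at most $2$. Equivalently,
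\begin{equation}\label{eq:last}
|\mathcal U\tilde x|\le2,\qquad\text{where}\quad\mathcal Uy=\sum_{r\ge1}\bar\lambda^{r-1}U_{r-1}'y_r .
\end{equation}

\emph{Approximation by step functions.}
Let $J=\lfloor\log_2(T+1)\rfloor$ and $J_1=J+1$. For $0\le i\le J$, cut each level $[2^j,2^{j+1})$, $0\le j\le J$, into $2^{\min(i,j)}$ equal intervals. Let $\cA_i$ average a sequence over these intervals. The $\cA_i$ are increasing orthogonal projections with $\cA_J=I$, and $\cA_i$ has rank at most $mJ_12^i$.

On an interval of length $h$, the sum of squared deviations from the mean equals $h^{-1}\sum_{r<r'}|\tilde x_r-\tilde x_{r'}|^2$. On a level $j>i$ we have $h=2^{j-i}$. By \eqref{eq:incr}, that level contributes at most $h^{-1}\sum_{h'<h}h'2^{-j}\mu_T\le2^{-i}\mu_T$. Thus
\begin{equation}\label{eq:haar}
|\tilde x-\cA_i\tilde x|^2\le J_12^{-i}\mu_T .
\end{equation}

\emph{Conclusion.}
For each $i$, apply Lemma \ref{lem:unif} with the normalized indicators of the intervals as the rows of $\Psi$. With probability at least $1-\delta$, for all $i$, all $\omega$ and all $y$ in the range of $\cA_i$,
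\[
\big||\mathcal Uy|^2-N|y|^2\big|\lesssim\big(\sqrt{Nq_i}+q_i\big)|y|^2,\qquad q_i=mJ_12^i+\ln(T/\delta).
\]
Let $i_0=\lceil\log_2J_1\rceil\le J$. By hypothesis $N\gtrsim q_{i_0}$, so $|\mathcal U\cA_{i_0}\tilde x|^2\ge\frac N2|\cA_{i_0}\tilde x|^2$. Write $\tilde x-\cA_{i_0}\tilde x=\sum_{i=i_0}^{J-1}\cA_{i+1}(\tilde x-\cA_i\tilde x)$. Then \eqref{eq:last} and \eqref{eq:haar} give
\[
\sqrt N\,|\cA_{i_0}\tilde x|\lesssim1+\sum_{i=i_0}^{J-1}\big(\sqrt N+\sqrt{mJ_12^i}\big)\sqrt{J_12^{-i}\mu_T}\lesssim1+\sqrt{N\mu_T}+J_1^2\sqrt{m\mu_T}\lesssim1 .
\]
Since also $|\tilde x-\cA_{i_0}\tilde x|^2\le\mu_T$, we obtain $|x|\lesssim N^{-1/2}$. Replacing $\delta$ by $\delta/2$ in both events completes the proof.
\end{proof}

\subsection{Lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $\sigma_w^2=\nu/3$. Every finite impulse response has a realization with nilpotent $A$. Replacing $(B,C)$ by $(B/\epsilon,\epsilon C)$ makes its contribution to $\Gamma^O_\infty$ as small as we wish. So every finite impulse response, with $\mathcal N(0,\sigma_w^2I_p)$ measurement noise and no process noise, belongs to $\mathcal M(\nu)$. For (a) it suffices to treat the two terms of $\varepsilon_*^2$ separately.

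\emph{The term $m\Lambda$.}
Let $G\uL=\Theta$ be arbitrary and $G_k=0$ for $k>L$. The design $X$ consists of the first $L+1$ block rows of $\bU$, and $\E XX'=N\cD$. Lemma \ref{lem:bayes}(i) below gives squared error at least $\sigma_w^2m\Lambda/(8N)$ with probability at least $1/36$.

\emph{The term $\frac LT(p+\ln(1/\delta))$.}
Let $\theta\in\R^p$, let $u^1_t$ be the first input coordinate, and let $\xi_t\sim\mathcal N(0,\sigma_w^2I_p)$ be independent. All signals vanish at negative times. In each trajectory let
\[
\tilde y_t=\theta\sum_{k=1}^Lu^1_{t-k}+\xi_{t-1},\qquad y_t=L^{-1/2}\sum_{j=0}^{L-1}\tilde y_{t-j}.
\]
Realize the noise part of $y$ with states $x_t^j=2^{j-1}\xi_{t-j}$ for $1\le j\le L$. The process noise then enters only $x^1$, and the output matrix is $L^{-1/2}[I_p\ \ I_p/2\ \cdots\ I_p/2^{L-1}]$. For this subsystem, the $j$th block of $CA^t$ is $L^{-1/2}2^{1-j}I_p$ if $j+t\le L$ and zero otherwise. Hence $\sum_tCA^t(CA^t)'\preceq\frac43I_p$. The input part is a finite impulse response, which we realize on separate states as above. So $\op{\Gamma^O_\infty}\le3$, and the model lies in $\mathcal M(\nu)$.

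For $k\le L$, the first column of $G_k$ is $k\theta/\sqrt L$ and the other columns vanish. Thus $G\uL=\theta\psi'$ for a fixed $\psi$ with $|\psi|^2\ge L^2/3$. The estimate $\tilde\theta=\widetilde G\psi/|\psi|^2$ satisfies $|\psi|\,|\tilde\theta-\theta|\le\op{\widetilde G-G\uL}$. The data are functions of the inputs and of $\tilde y_1,\dots,\tilde y_T$. These form a regression with one regressor and $\E XX'\le NTL$. Lemma \ref{lem:bayes}(ii) gives squared error at least $c\sigma_w^2L(p+\ln(1/\delta))/(NT)$ with probability at least $\delta$.

\emph{Part (b).}
Use white measurement noise only, and give the entries of $G_0,\dots,G_T$ independent $\mathcal N(0,\sigma_w^2\tau)$ priors. For $N\le m$, the matrix $U_0'$ is almost surely onto $\R^N$. Let $g_0$ be the first basis vector, and choose $g_1,\dots,g_T$ recursively so that the blocks of $\bU'g$ at times $1,\dots,T$ vanish. Then $g'Rg=|U_0'g_0|^2$, which is at most $4N$ with probability at least $3/4$. Choose $\tau$ so large that $|g|^2/\tau\le N$ with probability at least $3/4$.

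By the Cauchy--Schwarz inequality, the posterior variance of the first entry of $G_0$ satisfies
\[
\sigma_w^2\big[(R+I/\tau)^{-1}\big]_{11}\ge\frac{\sigma_w^2}{g'Rg+|g|^2/\tau}\ge\frac{\sigma_w^2}{5N}
\]
with probability at least $1/2$. A Gaussian variable differs from any given number by at least half a standard deviation with probability at least $1/2$. The claim therefore holds on average over the prior, and hence for some model.
\end{proof}

\begin{lemma}\label{lem:bayes}
Let $X$ be a function of the inputs with $d$ rows and $\bar R=\E XX'\succ0$. Suppose we observe the inputs and $\Theta X+\Xi$, where $\Theta\in\R^{p\times d}$ and $\Xi$ is independent of the inputs with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Let $\widetilde\Theta$ be any estimator.
\begin{enumerate}
\item[(i)] For some $\Theta$, $\op{\widetilde\Theta-\Theta}^2\ge\sigma^2\Tr(\bar R^{-1})/8$ with probability at least $1/36$.
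\item[(ii)] If $d=1$ and $\delta\le1/36$, then for some $\Theta$, $|\widetilde\Theta-\Theta|^2\ge c\sigma^2(p+\ln(1/\delta))/\bar R$ with probability at least $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the rows of $\Theta$ independent $\mathcal N(0,\sigma^2\bar R^{-1})$ priors. Under the posterior they are independent Gaussians with covariance $\sigma^2Q$, where $Q=(XX'+\bar R)^{-1}$. By Anderson's inequality, the error of any estimator stochastically dominates $\sigma\op{\Xi_0Q^{1/2}}$, where $\Xi_0$ is an independent standard Gaussian $p\times d$ matrix.

We have $Q\preceq\bar R^{-1}$, and $\E Q\succeq\bar R^{-1}/2$ by operator convexity of the inverse. Hence $\Tr Q\ge\Tr(\bar R^{-1})/4$ with probability at least $1/3$. By the Paley--Zygmund inequality, a positive semidefinite quadratic form in standard Gaussians exceeds half its mean with probability at least $1/12$. Applied to the first row of $\Xi_0$, this proves (i).

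For (ii) it suffices that $\P[\chi^2_p\ge c(p+\ln(1/\delta))]\ge3\delta$. If $p\ge\ln(1/\delta)$, this follows from the same inequality. Otherwise it follows from the Gaussian tail lower bound for a single coordinate.
\end{proof}

\subsection{Unrecorded initial outputs}\label{app:y0}
Suppose $Y_0$ is not recorded. Regress $Y_1$ on $U_1$ and $U_0$, let $\check D$ be the coefficient of $U_1$, and use $\check DU_0$ in place of $Y_0$. This changes $\Ghat\uL$ by
\[
(\check D-Y_0U_0^\dagger)\,U_0U_0'\,P_{0,\cdot}\,,
\]
where $P_{0,\cdot}$ is the first block row of $P$.

Under \eqref{eq:burn}, with probability at least $1-\delta$, all singular values of the $2m\times N$ Gaussian design and of $U_0$ are of order $\sqrt N$. Given such inputs, for unit vectors $a$ and $b$, both $a'(\check D-D)b$ and $a'(Y_0U_0^\dagger-D)b$ are subgaussian with variance proxy at most $c\nu/N$. A union bound over nets gives
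\[
\op{\check D-Y_0U_0^\dagger}^2\lesssim\nu\big(m+p+\ln(1/\delta)\big)/N
\]
with probability at least $1-\delta$. Also $\op{P_{0,\cdot}}^2\le\op{P_{0,0}}\op P\le\mu_L^2/(T\Tf)$.

On the event $\mu_L\lesssim1/N$, the squared norm of the change is therefore at most $c\nu(m+p+\ln(1/\delta))/(NT\Tf)$. Up to a constant, this is at most the right sides of \eqref{eq:main} and \eqref{eq:sharp}. After rescaling $\delta$, Theorem \ref{thm:main} holds for the data set used in \cite{rui}.

\end{document}
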